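# A Parisi-Type Formula for Symmetric Penalties and the Exact Threshold of Ratio-Type Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_{1/2}/\ell_2$ ratio is a scale-invariant sparsity penalty that is neither convex nor separable. We determine how many Gaussian measurements it needs at sublinear sparsity. The main tool is a variational formula that applies to every penalty invariant under signed permutations. It gives, for all magnitude profiles at once, the least residual attained by a vector with that profile. We solve the resulting problem for $\ell_p/\ell_2$ with $0<p<1$. This yields the exact minimum of $\|v\|_p/\|v\|_2$ on the null space and a sharp threshold for each signal, above which recovery is also stable. Signals with entries of equal magnitude are the hardest, and for them $\ell_{1/2}/\ell_2$ minimization needs $\frac{\sqrt3}{2^{1/3}\pi}\,s\log(n/s)$ measurements. This is about $4.57$ times fewer than $\ell_1$ minimization and about $24\%$ more than $\ell_{1/2}$ minimization.

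## 1. Introduction

Compressed sensing seeks an $s$-sparse vector $x\in\mathbb R^n$ from measurements $b=Ax$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. Since $\ell_0$ minimization is NP-hard, one minimizes a surrogate. For the $\ell_1$ norm, the price is known exactly. If $A$ is Gaussian and $s/n\to0$, the transition occurs at $m\sim2s\log(n/s)$ for a fixed signal and at $m\sim2e\,s\log(n/s)$ for all signals simultaneously [5].

Much less is known for nonconvex surrogates. For the $\ell_p$ quasi-norm with fixed $p<1$, order $s\log(n/s)$ measurements are sufficient [3], and they are necessary for uniform recovery [7]. Bounds on the thresholds appear in [12, 15], and they are sharp in [15] as $m/n\to1$. The description of global minimizers in [19] rests on the replica method. A basic obstacle is that the usual Gaussian comparison argument gives matching bounds only under convexity [13].

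Scale-invariant penalties such as $\ell_1/\ell_2$ [11, 16] are also nonseparable. Yu and Huang [17] proposed the case $p=1/2$ of the model

$$\min_{z\in\mathbb R^n}\ R(z):=\frac{\|z\|_p^p}{\|z\|_2^p}\quad\text{s.t.}\quad Az=b,\tag{1.1}$$

and found numerically that it outperforms both $\ell_1$ and $\ell_{1/2}$. The recovery conditions in [16, 17, 18] require a lower bound on $\|v\|_p/\|v\|_2$ over $\ker A$. For $p<1$, the optimal order of this ratio is given in [7], with unspecified constants. However, all these models need order $s\log(n/s)$ measurements, so they can only be compared through the constants.

Put

$$a=\frac p{2-p},\qquad \sigma_p=\frac{\pi}{\sin\pi a}\Big(\frac{1-a}a\Big)^a.\tag{1.2}$$

For Gaussian matrices with $\log n\ll m\ll n$, our contributions are as follows.

(i) We compute the least value of $\|Ay-b\|_2$ among vectors $y$ with prescribed magnitudes, simultaneously for all choices of magnitudes (Theorem 3.5). This reduces least squares with any sign- and permutation-invariant penalty to a deterministic problem. No convexity, concavity or separability is needed.

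(ii) We prove that (Theorem 4.5)

$$\min_{v\in\ker A\setminus\{0\}}\frac{\|v\|_p}{\|v\|_2}\sim\Big(\frac{\sigma_p\,m}{2\log(n/m)}\Big)^{1/p-1/2}.$$

(iii) We find the sharp threshold of (1.1) for each signal and prove stability above it (Theorem 4.7). The largest threshold is $(2/\sigma_p)\,s\log(n/s)$.

(iv) We show that, for every $p\in(0,1)$, dividing by the $\ell_2$ norm strictly increases the worst-case threshold on a fixed support (Corollary 4.8).

Several ideas come from other areas. Our functional has the form of the Crisanti–Sommers functional [4]. Its dual, with one entropy constraint for each subset, parallels the nonhierarchical random energy model of Bolthausen and Kistler [2]. The existence proof combines the second moment argument of the mutual covering lemma [6] with Frieze's concentration argument [9]. The recursion in Lemma 4.3 is a variable-step form of the sparse regression encoder in [14].

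Section 2 collects notation and Gaussian estimates. Section 3 proves the general formula, Section 4 applies it to (1.1), and Section 5 concludes.

## 2. Notation and preliminaries

Throughout, $A$ has independent $\mathcal N(0,1/m)$ entries. Its columns are $A_j$, and $A_S$ is the submatrix with columns in $S$. Limits are taken along sequences with

$$\kappa\to\infty,\qquad n/\kappa\to\infty,\qquad m=(2+o(1))\,\kappa\log(n/\kappa).\tag{2.1}$$

Equivalently, $\log n\ll m\ll n$ and $\kappa\sim m/(2\log(n/m))$. Note that $\kappa=o(m)$, and that (2.1) survives the deletion of up to half of the columns. "With high probability" (w.h.p.) means with probability tending to one. The letters $c,C$ denote absolute constants, and subscripts indicate dependence on parameters.

For a vector $f$ with at most $n$ entries, $\mathcal O(f)\subset\mathbb R^n$ is the set obtained by padding $f$ with zeros, permuting coordinates and changing signs. We study

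$$D_A(f,b)=\min_{y\in\mathcal O(f)}\|Ay-b\|_2.$$

Let $\|u\|_{(j)}$ be the sum of the $j$ largest magnitudes in $u$. Let $g\in\mathbb R^n$ be standard Gaussian, let $g_i^*$ be its $i$-th largest magnitude, and put $\mu_i=\mathbb Eg_i^*/\sqrt m$. We use the standard estimates

$$\big|\sqrt m\,\mu_i-\sqrt{2\log(n/i)}\big|\le C,\qquad \sum_{i\le j}\mu_i\ge cj\sqrt{\log(en/j)/m}.\tag{2.2}$$

We also use two classical facts [8, 10].

- *Concentration.* A function of $A$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by at least $t$ with probability at most $2e^{-mt^2/(2L^2)}$.
- *Gordon's inequality.* If a norm satisfies $\|\cdot\|\le L\|\cdot\|_2$, then with probability at least $1-2e^{-m/2}$, every unit vector $\theta\in\mathbb R^m$ satisfies $\big|\|A^\top\theta\|-\mathbb E\|g\|/\sqrt m\big|\le2L$.

**Lemma 2.1 (Gaussian Estimates).** *Fix $T>0$. The following hold w.h.p.*

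*(i) All columns have norm at most $2$, and $\max_{|S|\le T\kappa}\|A_S\|\le C_T$. The latter bound also holds in expectation. Moreover, $\|Ay\|_2\le C(\|y\|_2+\|y\|_1/\sqrt\kappa)$ for all $y$.*

*(ii) For all unit $\theta$ and all $j\le n$, we have $\big|\|A^\top\theta\|_{(j)}-\sum_{i\le j}\mu_i\big|\le2\sqrt j$.*

*(iii) For all unit $\theta$, we have $\|A^\top\theta\|_\infty\ge1/(3\sqrt\kappa)$.*

*Proof.* The bounds on submatrices follow from $\mathbb E\|A_S\|\le1+\sqrt{|S|/m}$, concentration and a union bound. Splitting $y$ into blocks of $\lceil\kappa\rceil$ entries, in order of magnitude, gives the last claim in (i). Part (ii) is Gordon's inequality with $L=\sqrt j$ and a union bound over $j$. For (iii), take $j=\lceil16\kappa\rceil$ in (ii), divide by $j$, and use $\mu_j\sim\kappa^{-1/2}$. ∎

## 3. The analysis of symmetric models

We first define the limiting functional. We then prove that it describes sparse profiles, and finally remove the sparsity restriction.

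### 3.1. The variational formula

Let $f\in\mathbb R^k$, $r\ge0$ and $\omega\in(0,\infty)^k$. Relabel the coordinates so that $\omega_1\ge\dots\ge\omega_k$, and put

$$Q_i=1+\sum_{j>i}\frac{f_j^2}{\omega_j},\qquad \Psi(\omega)=\frac{r^2}{Q_0}+\sum_{i=1}^k\omega_i\log\frac{Q_{i-1}}{Q_i}.$$

The sum telescopes over equal weights, so ties do not matter. Define $\mathcal D(f,r)\ge0$ by

$$\mathcal D(f,r)^2=\sup_{\omega}\Big\{\Psi(\omega)-\frac1\kappa\sum_i\omega_i\Big\}.\tag{3.1}$$

For the dual description, let $\mathcal G$ be the set of nondegenerate centered Gaussian laws $\nu$ of $(Z_0,\dots,Z_k)$ with $\mathbb EZ_0^2=1$. For $J\subset[k]$, let $I_\nu(J)$ be the relative entropy of $(Z_0,Z_J)$ with respect to the standard Gaussian law. Call $\nu$ *admissible* if $I_\nu(J)\le|J|/(2\kappa)$ for every $J$. Write $Y_j=rZ_0+\sum_{i\le j}f_iZ_i$.

In any ordering of the coordinates, the chain rule and the convexity of relative entropy give

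$$I_\nu(J)\le\sum_{i\in J}\iota_i,\qquad \iota_i:=I_\nu([i])-I_\nu([i-1])\ge0.\tag{3.2}$$

**Lemma 3.1 (Duality).** *The function $\Psi$ is nondecreasing in each weight, and*

$$\mathcal D(f,r)^2=\min_{\nu\ \mathrm{admissible}}\mathbb E_\nu Y_k^2.$$

*Proof.* Define

$$\Lambda_j=\sum_{i\le j}\Big[\frac12\log\frac{Q_{i-1}}{Q_i}+\frac1{2\omega_i}\Big(\frac{Y_{i-1}^2}{Q_{i-1}}-\frac{Y_i^2}{Q_i}\Big)\Big].$$

Since $\omega_iQ_i+f_i^2=\omega_iQ_{i-1}$, the exponential of the $i$-th summand integrates to one over a standard Gaussian $Z_i$. Hence $e^{\Lambda_j}$ is a probability density with respect to the standard Gaussian law. With $\omega_{k+1}=0$, summation by parts gives the pointwise identity

$$Y_k^2=\Psi(\omega)+\frac{r^2(Z_0^2-1)}{Q_0}-2\sum_j(\omega_j-\omega_{j+1})\Lambda_j.\tag{3.3}$$

Gibbs' inequality gives $\mathbb E_\nu\Lambda_j\le I_\nu([j])$. Equality holds for all $j$ when $\nu$ has density $e^{\Lambda_k}$. Therefore

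$$\Psi(\omega)=\min_{\nu\in\mathcal G}\Big\{\mathbb E_\nu Y_k^2+2\int_0^\infty I_\nu(\{i:\omega_i>t\})\,dt\Big\}.\tag{3.4}$$

This proves monotonicity. It also shows that $\mathcal D^2\le\mathbb E_\nu Y_k^2$ for every admissible $\nu$.

Conversely, the minimization over admissible laws is a convex program in the covariance matrix. Its feasible set is compact, and the identity is strictly feasible for all constraints with $J\ne\emptyset$. Thus, for some multipliers $\alpha_J\ge0$, its value is

$$\inf_{\nu\in\mathcal G}\Big\{\mathbb E_\nu Y_k^2+\sum_J\alpha_J\big(2I_\nu(J)-|J|/\kappa\big)\Big\}.$$

Take $\omega_i=\eta+\sum_{J\ni i}\alpha_J$ with $\eta>0$, and order the coordinates by these weights. By (3.2), $\sum_J\alpha_JI_\nu(J)\le\sum_i\omega_i\iota_i$, and the right side is the integral in (3.4). The value is therefore at most $\mathcal D^2+\eta k/\kappa$. Let $\eta\to0$. ∎

It follows that $\mathcal D$ is positively homogeneous in $(f,r)$, is $1$-Lipschitz in $r$, and is unchanged when $f$ is padded with zeros. Also $\mathcal D^2\le r^2+\|f\|_2^2$. By (3.1), $\mathcal D$ is nondecreasing in $r$.

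### 3.2. Sparse profiles

Fix $T>0$ and let $k=\lfloor T\kappa\rfloor$. In the next two lemmas, $f\in\mathbb R^k$ and $r$ are arbitrary deterministic sequences with $\|f\|_2\le1$ and $0\le r\le1$. Let $A_0$ be an additional independent column, and put

$$X=\min_{y\in\mathcal O(f)}\|rA_0+Ay\|_2.$$

**Lemma 3.2 (Lower Bound).** $\mathbb EX\ge\mathcal D(f,r)-o(1)$.

*Proof.* Fix $\epsilon>0$ with $1/\epsilon$ an integer, and choose $\omega$ within $\epsilon$ of the supremum in (3.1).

*(i) Reduction to finitely many weights.* Suppose that exactly $j$ weights exceed $1/\epsilon$, and put $F=\sum_{i\le j}f_i^2$. These indices contribute at most $F/Q_j$ to the sum in $\Psi$. After their weights are lowered to $1/\epsilon$, they contribute

$$\epsilon^{-1}\log(1+\epsilon F/Q_j)\ge F/Q_j-\epsilon/2.$$

The term $r^2/Q_0$ drops by at most $\epsilon$, and the other terms of $\Psi$ are unchanged. Next, round all weights up to multiples of $\epsilon$. By monotonicity of $\Psi$, this costs at most $T\epsilon$. The new weights take $d\le\epsilon^{-2}$ values and satisfy

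$$\Psi(\omega)-\kappa^{-1}\sum_i\omega_i\ge\mathcal D^2-(T+3)\epsilon.$$

Group the coordinates into $d$ blocks of equal weight, in decreasing order of weight. Let $c_l$ be the Euclidean norm of $f$ on block $l$, and let $k_j$ be the total size of the first $j$ blocks. Replacing $f$ by $(c_1,\dots,c_d)$, with the corresponding weights, does not change $\Psi$.

*(ii) Union bound.* Each $y\in\mathcal O(f)$ equals $\sum_lc_lu_l$, where the $u_l$ are unit vectors on disjoint coordinate sets of the block sizes. Replace each $u_l$ by a point of an $\eta$-net of its sphere, where $\eta=\epsilon/C_T$. By Lemma 2.1(i), this changes $Ay$ by at most $\epsilon$. The number of possible net tuples $(u_1,\dots,u_j)$ is at most

$$\binom n{k_j}\Big(\frac{3d}\eta\Big)^{k_j}\le\exp\Big(\frac{mk_j}{2\kappa}+o(m)\Big),$$

because $\log\binom ni\le i\log(n/\kappa)+\kappa$.

For a fixed tuple, the rows of $\sqrt m\,(A_0,Au_1,\dots,Au_j)$ are independent standard Gaussian vectors. Let $\bar\Lambda_j$ be the average of $\Lambda_j$ over these rows, formed with the coefficients $c_l$. Then $\mathbb Ee^{m\bar\Lambda_j}=1$. By Markov's inequality, w.h.p.

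$$\bar\Lambda_j\le k_j/(2\kappa)+\epsilon^2$$

for all $j$ and all tuples. Now average (3.3) over the rows. Since the weights are at most $1/\epsilon$, every net vector $y'$ satisfies

$$\|rA_0+Ay'\|_2^2\ge\Psi(\omega)-\kappa^{-1}\sum_{i=1}^k\omega_i-2\epsilon-o(1)\ge\mathcal D^2-(T+6)\epsilon.$$

As $X\ge0$ and $\epsilon$ is arbitrary, the claim follows. ∎

**Lemma 3.3 (Upper Bound).** $\mathbb EX\le\mathcal D(f,r)+o(1)$.

*Proof.* Let $\nu$ be optimal in Lemma 3.1, with covariance $\Sigma$. The eigenvalues of $\Sigma$ satisfy $\sum(\lambda-1-\log\lambda)=2I_\nu([k])\le T$. Hence $\|\Sigma-I\|_F\le C_T$.

For an $m\times(k+1)$ matrix $Z$, let $L_J(Z)$ be the likelihood ratio of the columns in $\{0\}\cup J$ under independent rows of law $\nu$, relative to standard Gaussian rows. Put $M=\lfloor n/k\rfloor$, so that $\log M\sim m/(2\kappa)$. Fix $\delta>0$, and let $\mathcal T$ be the set of matrices satisfying

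$$L_J(Z)\le M^{|J|}e^{2\delta m}\ \text{ for all }J,\qquad \frac1{\sqrt m}\Big\|rZ_0+\sum_if_iZ_i\Big\|_2\le\mathcal D+\delta.$$

Under $\nu^{\otimes m}$, the variable $\log L_J-mI_\nu(J)$ is a sum of $m$ independent centered Gaussian quadratic forms. The matrix of each form is a principal submatrix of $(\Sigma-I)/2$. By Bernstein's inequality, the sum exceeds $\delta m$ with probability at most $e^{-c_{T,\delta}m}$. Since $2^k=e^{o(m)}$, admissibility and the law of large numbers give $\nu^{\otimes m}(\mathcal T)\to1$.

Choose $k$ disjoint groups of $M$ columns of $A$. For a selection $\pi$ of one column from each group, put $Z^\pi=\sqrt m\,(A_0,A_{\pi_1},\dots,A_{\pi_k})$. Define

$$U=M^{-k}\sum_\pi L_{[k]}(Z^\pi)\,1_{\mathcal T}(Z^\pi).$$

Then $\mathbb EU=\nu^{\otimes m}(\mathcal T)$. If $\pi$ and $\pi'$ agree exactly on $J$, then $\mathbb E[L_{[k]}(Z^{\pi'})\mid Z^\pi]=L_J(Z^\pi)$. The product of their two summands therefore has mean at most $M^{|J|}e^{2\delta m}$. Such pairs form a fraction at most $M^{-|J|}$ of all pairs, so $\mathbb EU^2\le2^ke^{2\delta m}$. Hence, for large $m$,

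$$\mathbb P(X\le\mathcal D+\delta)\ge\mathbb P(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge e^{-3\delta m}.$$

The variable $X$ is $\sqrt2$-Lipschitz in $(A_0,A)$. Concentration now forces $\mathbb EX\le\mathcal D+\delta+4\sqrt\delta$. ∎

**Proposition 3.4.** *Fix $T,\epsilon>0$. Let $V\subset\mathbb R^m$ be a subspace of dimension $O(\kappa)$, independent of $A$. Then w.h.p., for all $f\in\mathbb R^k$ and $b\in V$,*

$$|D_A(f,b)-\mathcal D(f,\|b\|_2)|\le\epsilon(\|f\|_2+\|b\|_2).$$

*Proof.* Condition on $V$, and by homogeneity assume $\|f\|_2+\|b\|_2=1$. By rotation invariance, $\mathbb ED_A(f,b)$ depends on $b$ only through $\|b\|_2$, and this dependence is $1$-Lipschitz. Since $\mathbb E|\|A_0\|_2-1|\to0$, the two lemmas give $\mathbb ED_A(f,b)=\mathcal D(f,\|b\|_2)+o(1)$ uniformly.

By Lemma 2.1(i), both $\mathbb ED_A$ and, w.h.p., $D_A$ are $C_T$-Lipschitz in $(f,b)$. A net of fixed mesh in these variables has $e^{O(\kappa)}=e^{o(m)}$ points. Concentration and a union bound over the net complete the proof. ∎

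### 3.3. General profiles

Entries beyond the largest $T\kappa$ act only through their Gaussian width.

**Theorem 3.5.** *Let $V$ be as above and fix $\epsilon>0$. Fix $T\ge C/\epsilon^2$ and put $k=\lfloor T\kappa\rfloor$. Then w.h.p., for all $b\in V$ and all $f_1\ge\dots\ge f_n\ge0$,*

$$\Big|D_A(f,b)-\Big(\mathcal D(f_{[k]},\|b\|_2)-\sum_{i>k}\mu_if_i\Big)_+\Big|\le\epsilon\Big(\|b\|_2+\|f\|_2+\sum_{i=1}^n\mu_if_i\Big).$$

*Proof.* Put $h=(f_{k+1},\dots,f_n)$, $f_{n+1}=0$ and

$$W=\sum_{i>k}\mu_if_i,\qquad \eta=\sum_{j>k}(f_j-f_{j+1})\sqrt j\ \ge\|h\|_2.$$

For $j\ge k$, (2.2) gives $\sum_{i\le j}\mu_i\ge c\sqrt{Tj}$. Summation by parts then yields $\eta\le CT^{-1/2}\sum_i\mu_if_i$.

For a set $S$ of $k$ coordinates, let $\mathcal O_S$ be the set of signed arrangements of $h$ on $S^c$. We claim that, for every $S$, the set $A\mathcal O_S$ is within Hausdorff distance $7\eta$ of the centered Euclidean ball of radius $W$. Given the claim, minimizing first over the arrangement of $h$ shows that

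$$\big|D_A(f,b)-(D_A(f_{[k]},b)-W)_+\big|\le7\eta,$$

and Proposition 3.4 finishes the proof. We prove the claim in two steps.

*(i) The convex hull.* For a unit vector $\theta$, put $u=A^\top\theta$. The support function of $A\mathcal O_S$ at $\theta$ is $\sum_{j>k}(f_j-f_{j+1})\|u_{S^c}\|_{(j-k)}$, and

$$\|u\|_{(j)}-\|u\|_{(k)}\le\|u_{S^c}\|_{(j-k)}\le\|u\|_{(j-k)}.$$

Moreover, by (2.2) and $k=o(m)$,

$$\sum_{i\le j-k}\mu_i-\sum_{k<i\le j}\mu_i\le\sum_{i\le k}(\mu_i-\mu_j)\le\frac C{\sqrt m}\sum_{i\le k}\sqrt{j/i}\le\sqrt j.$$

By Lemma 2.1(ii), $\|u_{S^c}\|_{(j-k)}$ is therefore within $4\sqrt j$ of $\sum_{k<i\le j}\mu_i$. So the support function is within $4\eta$ of $W$, and $A\operatorname{conv}\mathcal O_S$ is within distance $4\eta$ of the ball.

*(ii) Rounding.* We use a randomized form of pipage rounding [1]. The support function of $\operatorname{conv}\mathcal O_S$ is linear on each cone cut out by the hyperplanes $u_i=0$ and $u_i=\pm u_j$. Hence every edge direction of this polytope has at most two nonzero coordinates.

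Start at a point $\bar y$ of the polytope. Move parallel to an edge of the smallest face containing the current point until the boundary of that face is reached. Choose between the two directions so that the step has mean zero. After at most $n$ steps, this martingale reaches a vertex $y\in\mathcal O_S$.

By Lemma 2.1(i), each step $\Delta$ satisfies $\|A\Delta\|_2^2\le8\|\Delta\|_2^2$. Orthogonality of martingale increments gives

$$\mathbb E\|A(y-\bar y)\|_2^2\le8\big(\|h\|_2^2-\|\bar y\|_2^2\big)\le9\eta^2.$$

Thus some vertex satisfies $\|A(y-\bar y)\|_2\le3\eta$, which proves the claim. ∎

**Remark 3.6.** The theorem covers planted signals and noise. Let $b=Ax+\xi$, where $x$ and $\xi$ are deterministic and $x$ is supported on a set $S$ of size $O(\kappa)$. Since $|S|=o(m)$, w.h.p.

$$\|A_Su+\xi\|_2^2=(1+o(1))(\|u\|_2^2+\|\xi\|_2^2)\quad\text{uniformly in }u.\tag{3.5}$$

Apply Theorem 3.5 to $A_{S^c}$, with $V$ spanned by $\xi$ and the columns of $A_S$. It gives the minimum of $\|Az-b\|_2$ over $\{z:z_S=\zeta,\ z_{S^c}\in\mathcal O(f)\}$ for all $\zeta$ and $f$, with $\|b\|_2$ replaced by $(\|x-\zeta\|_2^2+\|\xi\|_2^2)^{1/2}$. Every sign- and permutation-invariant penalty is constant on these sets.

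## 4. The analysis of the $\ell_p/\ell_2$ model

Fix $p\in(0,1)$ and recall (1.2). Then $p=2a/(1+a)$ and $1-p/2=1/(1+a)$. Write

$$N(y)=\kappa^{p/2-1}\|y\|_p^p.$$

### 4.1. The trade-off between the two norms

We determine the least value of $N(y)$ subject to $Ay=b$ and $\|y\|_2\ge t$. The extremal profiles are described by the functions

$$\rho(w)=\frac{w^{-a}}{(1-a)(1+w)^2},\qquad B(w)=\frac{w^{(1-a)/2}}{(1-a)(1+w)},$$

$$E(w)=\int_w^\infty\rho(v)\,dv,\qquad P(w)=\int_w^\infty v\rho(v)\,dv.$$

They satisfy

$$w^{(1-a)/2}B=aP-(1-a)E,\qquad (B^2)'=\rho\,\big(1-2w^{(1+a)/2}B\big).\tag{4.1}$$

Both identities follow by differentiation, since both sides of the first vanish at infinity. Euler's beta integral gives $P(0)=\pi/\sin\pi a$ and $E(0)=aP(0)/(1-a)$. Hence

$$K_p:=P(0)/E(0)^{p/2}=\sigma_p^{1-p/2}.$$

For $r,t\ge0$, define

$$\Pi(r,t)=\inf_{w>0}P(w)\max\Big\{\frac r{B(w)},\frac t{\sqrt{E(w)}}\Big\}^p,\qquad L_p=\frac1{a(1-a)^{1-p}}.$$

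**Lemma 4.1.** *The function $\Pi$ is continuous, nondecreasing in each variable and homogeneous of degree $p$. Moreover, $L_p>K_p$ and*

$$\Pi(0,t)=K_pt^p,\qquad \Pi(r,t)\ge K_p(r^2+t^2)^{p/2},\qquad \Pi(r,t)\ge L_pr^p.$$

*Proof.* Monotonicity and homogeneity are clear, and together they imply lower semicontinuity. As an infimum of continuous functions, $\Pi$ is also upper semicontinuous.

Put $F=B^2+E$, so that $F'=-2w\rho/((1-a)(1+w))$. The derivative of $P/F^{p/2}$ has the sign of $\Delta=pP/(1+w)-(1-a)F$. By (4.1),

$$\Delta'=-\frac{(2-p)(1-a)E}{(1+w)^2}<0,\qquad\Delta(\infty)=0.$$

Thus $P/F^{p/2}$ increases strictly from $K_p$. Since $\max\{r^2/B^2,t^2/E\}\ge(r^2+t^2)/F$, the first lower bound follows. Letting $w\to0$ in the definition gives equality when $r=0$.

Finally, put $\beta=w^{(1+a)/2}B$. The maximum of $\beta^{p-2}(2\beta-1)$ over $\beta>0$ is $2/(pL_p)$. Hence

$$-(L_pB^p)'=\tfrac p2L_p\,\beta^{p-2}(2\beta-1)\,w\rho\le-P'.$$

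Integrating from $w$ to infinity gives $P\ge L_pB^p$, which proves the second lower bound. Also $L_p=\lim_{w\to\infty}P/B^p\ge\lim_{w\to\infty}P/F^{p/2}>K_p$. ∎

**Lemma 4.2 (Profile Inequality).** *For each $\epsilon>0$ there is $\delta=\delta(p,\epsilon)>0$ such that*

$$\mathcal D(f,r)\le\delta(r+\|f\|_2)\quad\Longrightarrow\quad N(f)\ge(1-\epsilon)\,\Pi(r,\|f\|_2).$$

*Proof.* The case $f=0$ is trivial because $\mathcal D(0,r)=r$. Otherwise we may assume $f_1\ge\dots\ge f_k>0$.

*(i) Normalization.* Fix a large $w_1$. Choose $w_0\in[0,w_1]$ with $B(w_0)/\sqrt{E(w_0)}=r/\|f\|_2$ if possible, and otherwise put $w_0=w_1$. Denote values at $w_0$ by $B_0,E_0,P_0$. After scaling, the intermediate value theorem lets us write

$$\|f\|_2^2=E_0,\qquad r=\theta B_0,$$

where $\theta\ge1$, and $\theta=1$ unless $w_0=w_1$. In all cases, $\Pi(r,\|f\|_2)\le\theta^pP_0$.

*(ii) Choice of weights.* Divide $[0,E_0]$ into consecutive intervals of lengths $f_i^2$. Let $h(\tau)=(\sqrt\kappa f_i)^{-p}$ on the $i$-th interval, so that $\int h^{1/a}\,d\tau=N(f)$. For $\lambda>0$, put $q(\tau)=\lambda+\int_\tau^{E_0}h$.

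Take $\omega_i=\lambda(\sqrt\kappa f_i)^p$ in (3.1). Then $\lambda Q_i$ is the value of $q$ at the right end of the $i$-th interval, and $\omega_i\log(Q_{i-1}/Q_i)$ is the integral of $\lambda/q$ over that interval. Hence

$$N(f)+\frac{\mathcal D^2}\lambda\ge\frac{r^2}{q(0)}+\int_0^{E_0}\frac{d\tau}q.$$

Let $H\ge0$ be nondecreasing and Lipschitz on $[0,E_0]$. We have

$$\frac1q\ge2\sqrt{H'}-qH',\qquad \frac{r^2}{q(0)}\ge2r\sqrt{H(0)}-q(0)H(0).$$

Integration by parts gives $q(0)H(0)+\int qH'=\lambda H(E_0)+\int hH$. Young's inequality gives $hH\le ah^{1/a}+(1-a)H^{1/(1-a)}$. Combining these facts and optimizing over $\lambda$, we obtain

$$(1+a)N(f)+2\mathcal D\sqrt{H(E_0)}\ge2r\sqrt{H(0)}+\int_0^{E_0}\Big(2\sqrt{H'}-(1-a)H^{1/(1-a)}\Big)d\tau.\tag{4.2}$$

*(iii) Choice of $H$.* Substitute $\tau=E_0-E(w)$ with $w\ge w_0$, so that $d\tau=\rho\,dw$. Take $H=\min\{w,w_2\}^{1-a}$, where $w_2>w_1$.

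For $w<w_2$, we have $dH/d\tau=(1-a)^2(1+w)^2$, so the integrand in (4.2) equals $(1-a)(2+w)$. For $w>w_2$, it is at least $-w$. The integral is therefore at least

$$(1-a)(2E_0+P_0)-2\big(E(w_2)+P(w_2)\big).$$

By (4.1), $r\sqrt{H(0)}=\theta(aP_0-(1-a)E_0)$. Also $E_0\le P_0/w_1$ whenever $\theta>1$. Thus (4.2) yields

$$N(f)\ge P_0\Big[1+(\theta-1)\Big(p-\frac2{w_1}\Big)\Big]-2\big(E(w_2)+P(w_2)\big)-2\mathcal D\sqrt{w_2}.$$

Here $\mathcal D\le C_p\delta\theta$, $P_0\ge P(w_1)$, and $1+p(\theta-1)\ge\max\{\theta^p,p\theta\}$. Choose $w_1$ large, then $w_2$ large, and then $\delta$ small. This gives $N(f)\ge(1-\epsilon)\theta^pP_0$. ∎

**Lemma 4.3 (Extremal Profiles).** *Fix $w_0,\delta>0$. There is $T$ such that, for all large $\kappa$, some $f\in\mathbb R^{\lfloor T\kappa\rfloor}$ satisfies*

$$N(f)\le P(w_0)+\delta,\qquad\|f\|_2^2\ge E(w_0),\qquad\mathcal D(f,B(w_0))\le\delta.$$

*Proof.* Introduce the variable $t=\int_{w_0}^wv^{1+a}\rho(v)\,dv$, and put $\varphi(t)=w^{-(1+a)/2}$. Direct substitution and (4.1) give

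$$\varphi^2\,dt=\rho\,dw,\qquad\varphi^p\,dt=w\rho\,dw,\qquad\frac{d(B^2)}{dt}=\varphi^2-2\varphi B.\tag{4.3}$$

Let $T$ correspond to a large value $w_2$, and put $f_i=\varphi(i/\kappa)/\sqrt\kappa$ for $i\le T\kappa$. By Riemann sums, $N(f)\to P(w_0)-P(w_2)$ and $\|f\|_2^2\to E(w_0)-E(w_2)$.

Take $r=B(w_0)$ and independent standard Gaussians $Z_0,G_1,G_2,\dots$. Define recursively

$$Z_i=G_i-\frac{Y_{i-1}}{\sqrt\kappa\,r_{i-1}},\qquad r_i=(\mathbb EY_i^2)^{1/2}.$$

Then $\iota_i=1/(2\kappa)$, so this law is admissible by (3.2). Moreover,

$$r_i^2=\Big(r_{i-1}-\frac{\varphi(i/\kappa)}\kappa\Big)^2+\frac{\varphi(i/\kappa)^2}\kappa.$$

Up to an $O(\kappa^{-2})$ term, this is Euler's scheme for the differential equation in (4.3). The solution $B^2$ is positive on $[0,T]$, so the equation is Lipschitz near it and the scheme converges. Lemma 3.1 gives $\mathcal D(f,B(w_0))\le B(w_2)+o(1)$.

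Finally, $B(w_2)$ and $E(w_2)$ tend to zero as $w_2\to\infty$. Multiplying $f$ by a factor slightly above one achieves $\|f\|_2^2\ge E(w_0)$. The other two bounds persist, because $\mathcal D$ is homogeneous and nondecreasing in $r$. ∎

**Proposition 4.4.** *Let $V$ be as in Proposition 3.4 and fix $\epsilon>0$. There is $\delta=\delta(p,\epsilon)>0$ such that the following hold w.h.p. for all $b\in V$.*

*(i) Every $y\in\mathbb R^n$ with $\|Ay-b\|_2\le\delta(\|b\|_2+\|y\|_2)$ satisfies $N(y)\ge(1-\epsilon)\Pi(\|b\|_2,\|y\|_2)$.*

*(ii) For every $t\ge0$ there is $y$ with $Ay=b$, $\|y\|_2\ge t$ and $N(y)\le(1+\epsilon)\Pi(\|b\|_2,t)$.*

*Proof.* (i) Normalize so that $\|b\|_2+\|y\|_2=1$. We may assume $N(y)\le\Pi(1,1)$. Let $f$ consist of the $k=\lfloor T\kappa\rfloor$ entries of $y$ that are largest in magnitude, and let $y'$ be the remainder. For $q=1,2$, Stechkin's inequality gives $\|y'\|_q\le k^{1/q-1/p}\|y\|_p$. By Lemma 2.1(i), for $T\ge1$,

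$$\|y'\|_2+\|Ay'\|_2\le C_pT^{1-1/p}.$$

Proposition 3.4 now gives $\mathcal D(f,\|b\|_2)\le\delta+C_pT^{1-1/p}+o(1)$. For large $T$ and small $\delta$, Lemma 4.2 applies with $\epsilon/2$. The claim follows from $N(y)\ge N(f)$, the uniform continuity of $\Pi$ on $[0,1]^2$, and its positivity away from the origin.

(ii) By continuity and compactness, there is a finite set of values of $w$ on which the infimum defining $\Pi$ is always attained within a factor $1+\epsilon/2$. After scaling, it suffices to fix one such value $w_0$ and assume $\|b\|_2\le B(w_0)$ and $t^2\le E(w_0)$. We must find a solution whose cost exceeds $P(w_0)$ by an arbitrarily small amount.

Take $f$ from Lemma 4.3 with tolerance $\eta$. Apply Proposition 3.4 to the first half of the columns. This gives $y_1\in\mathcal O(f)$ whose residual $u=b-Ay_1$ has norm at most $2\eta$.

We remove this residual using the second half. By Lemma 2.1(iii), some column there satisfies $|\langle A_j,u\rangle|\ge\|u\|_2/(3\sqrt\kappa)$. Subtract that column with coefficient $\pm\|u\|_2/(12\sqrt\kappa)$. Since $\|A_j\|_2\le2$, this multiplies $\|u\|_2^2$ by at most $1-1/(36\kappa)$.

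Iterating and summing the geometric series gives $y_2$ with $Ay_2=b-Ay_1$ and $N(y_2)\le C_p\eta^p$. The supports of $y_1$ and $y_2$ are disjoint. Hence $y=y_1+y_2$ satisfies $\|y\|_2\ge t$ and $N(y)\le P(w_0)+\eta+C_p\eta^p$. ∎

### 4.2. Exact and stable recovery

We first evaluate the null space ratio that appears in [16, 17, 18].

**Theorem 4.5.** *If $0<p<1$ and $\log n\ll m\ll n$, then*

$$\Big(\frac{\sigma_p\,m}{2\log(n/m)}\Big)^{1/2-1/p}\min_{v\in\ker A\setminus\{0\}}\frac{\|v\|_p}{\|v\|_2}\longrightarrow1\quad\text{in probability.}$$

*Proof.* Apply both parts of Proposition 4.4 with $b=0$, and use $\Pi(0,t)=\sigma_p^{1-p/2}t^p$. ∎

Now fix a set $S$ of $s$ coordinates, and identify $\mathbb R^S$ with the vectors supported on $S$. For nonzero $x\in\mathbb R^S$, define

$$\Gamma_x(\zeta,t)=R(x)(\|\zeta\|_2^2+t^2)^{p/2}-\|\zeta\|_p^p,\qquad \gamma_p(x)=\frac2s\Big(\sup_{\zeta,t}\frac{\Gamma_x(\zeta,t)}{\Pi(\|x-\zeta\|_2,t)}\Big)^{1+a}.$$

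The supremum is over $\zeta\in\mathbb R^S$ and $t\ge0$ with $(\zeta,t)\ne(x,0)$. For $z$ with $z_S=\zeta$ and $z_{S^c}=y$,

$$\|z\|_p^p\le R(x)\|z\|_2^p\iff\|y\|_p^p\le\Gamma_x(\zeta,\|y\|_2).\tag{4.4}$$

**Lemma 4.6 (Ratio Cone).** *We have $\Gamma_x(\zeta,t)\le s^{1-p/2}(\|x-\zeta\|_2^2+t^2)^{p/2}$. Moreover,*

$$\frac2{\sigma_p}\cdot\frac{R(x)^{1+a}}s\le\gamma_p(x)\le\frac2{\sigma_p}.$$

*In particular, $\gamma_p(x)=2/\sigma_p$ if the $s$ entries of $x$ have equal magnitude.*

*Proof.* Put $K=s^{1-p/2}$, so that $R\le K$ on $\mathbb R^S\setminus\{0\}$. Let $d$ be the distance from $\zeta$ to the line $\mathbb Rx$. Then $d\le\min\{\|\zeta\|_2,\|x-\zeta\|_2\}$.

The vector $\|\zeta\|_2\,x/\|x\|_2$ can be written as $\alpha\zeta+u$ with $|\alpha|\le1$, $u\in\mathbb R^S$ and $\|u\|_2=d$. The $p$-triangle inequality gives $R(x)\|\zeta\|_2^p\le\|\zeta\|_p^p+Kd^p$. By the concavity of $\tau\mapsto\tau^{p/2}$,

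$$\Gamma_x(\zeta,t)\le K\big[(\|\zeta\|_2^2+t^2)^{p/2}-\|\zeta\|_2^p\big]+Kd^p\le K(d^2+t^2)^{p/2}.$$

This proves the first claim. Lemma 4.1 then gives the upper bound on $\gamma_p(x)$. Letting $t\to\infty$ in the supremum gives the lower bound. ∎

**Theorem 4.7.** *Let $0<p<1$, $s\to\infty$, $s/n\to0$ and $m/(s\log(n/s))\to\gamma\in(0,\infty)$. Let $x$ be a deterministic sequence of nonzero signals, each supported on a set $S$ of size $s$.*

*(i) If $\gamma>\limsup\gamma_p(x)$, there is a constant $C_*$ such that w.h.p. every $z$ with $\|z\|_p^p\le R(x)\|z\|_2^p$ satisfies*

$$\|z-x\|_2\le C_*\|A(z-x)\|_2.$$

*In particular, $x$ is the unique global minimizer of (1.1) with $b=Ax$.*

*(ii) If $\gamma<\liminf\gamma_p(x)$, then w.h.p. some $z$ satisfies $Az=Ax$ and $R(z)<R(x)$.*

*(iii) If $\gamma>2/\sigma_p$, the conclusion of (i) holds simultaneously for all nonzero signals on $S$. If $\gamma<2/\sigma_p$, recovery fails w.h.p. for a signal whose $s$ entries have equal magnitude.*

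*Proof.* Put $\kappa=\gamma s/2$. Then $A_{S^c}$ satisfies (2.1), and it is independent of the range $V$ of $A_S$. We apply Proposition 4.4 to this pair. By (3.5), the vector $b_\zeta=A_S(x-\zeta)$ has norm $(1+o(1))\|x-\zeta\|_2$, uniformly in $\zeta$.

(i) Let $z=(\zeta,y)\ne x$ satisfy (4.4). The definition of $\gamma_p$ gives

$$N(y)\le(1+o(1))\big(\gamma_p(x)/\gamma\big)^{1-p/2}\,\Pi(\|b_\zeta\|_2,\|y\|_2).$$

For some fixed $\epsilon>0$, the factor in front of $\Pi$ is eventually below $1-\epsilon$. Proposition 4.4(i) therefore implies

$$\|A(z-x)\|_2=\|A_{S^c}y-b_\zeta\|_2>\delta(\|b_\zeta\|_2+\|y\|_2)\ge\tfrac\delta2\|z-x\|_2.$$

(ii) For some fixed $\epsilon>0$, we can choose $(\zeta,t)\ne(x,0)$ with

$$\Gamma_x(\zeta,t)\ge(1+2\epsilon)\kappa^{1-p/2}\,\Pi(\|x-\zeta\|_2,t).$$

Proposition 4.4(ii) gives $y$ with $A_{S^c}y=b_\zeta$, $\|y\|_2\ge t$ and $\|y\|_p^p<\Gamma_x(\zeta,t)$. Then $z=(\zeta,y)$ is feasible and $R(z)<R(x)$.

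(iii) The event used in (i) depends only on $S$ and $\epsilon$. Both claims now follow from Lemma 4.6. ∎

Part (i) includes stability under arbitrary noise. Suppose that $\|Ax-b\|_2\le\tilde\epsilon$, and that $z$ minimizes $R$ subject to $\|Az-b\|_2\le\tilde\epsilon$. Then $\|z-x\|_2\le2C_*\tilde\epsilon$.

### 4.3. Comparison with other models

**Corollary 4.8.** *In the regime of Theorem 4.7, the following hold w.h.p.*

*(i) If $\gamma>2L_p^{-(1+a)}$, then $\ell_p$ minimization recovers every signal on $S$. This constant is strictly smaller than $2/\sigma_p$.*

*(ii) If $\gamma>2^{2+a}/\sigma_p$, then (1.1) recovers all nonzero $s$-sparse vectors, on all supports.*

*Proof.* (i) Let $z=(\zeta,y)$ be feasible with $\|z\|_p\le\|x\|_p$. Then $\|y\|_p^p\le s^{1-p/2}\|x-\zeta\|_2^p$. On the other hand, Proposition 4.4(i) and Lemma 4.1 give

$$\|y\|_p^p\ge(1-o(1))L_p\kappa^{1-p/2}\|x-\zeta\|_2^p.$$

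The hypothesis on $\gamma$ forces $\zeta=x$, and then $y=0$. The comparison of constants follows from $L_p>K_p$.

(ii) Suppose that $z\ne x$ is feasible and $R(z)\le R(x)$. Put $v=z-x\in\ker A$. By (4.4) and Lemma 4.6, both $\|v_{S^c}\|_p^p$ and $\|v_S\|_p^p$ are at most $s^{1-p/2}\|v\|_2^p$. Hence $R(v)\le2s^{1-p/2}$, which contradicts Theorem 4.5. ∎

The table lists the coefficient of $s\log(n/s)$ for recovering all signals on a fixed support.

| Model | Coefficient |
|---|---|
| $\ell_1$ (sharp, [5]) | $2$ |
| $\ell_{2/3}/\ell_2$ (sharp) | $2/\pi\approx0.637$ |
| $\ell_{2/3}$ (sufficient) | $1/2$ |
| $\ell_{1/2}/\ell_2$ (sharp) | $\sqrt3/(2^{1/3}\pi)\approx0.438$ |
| $\ell_{1/2}$ (sufficient) | $2^{5/3}/9\approx0.353$ |

Thus, for $0.353<\gamma<0.437$, the $\ell_{1/2}$ model recovers a signal with equal magnitudes and the $\ell_{1/2}/\ell_2$ model does not. The "sufficient" entries are also sharp for such a signal. Indeed, $\Pi(r,0)=L_pr^p$ by the proof of Lemma 4.1, so below these values Proposition 4.4(ii) gives a better competitor with $\zeta=0$.

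For recovery on all supports, $\ell_{1/2}/\ell_2$ needs a coefficient of at most $2\sqrt3/\pi\approx1.103$, compared with $2e\approx5.437$ for $\ell_1$.

## 5. Conclusions

For Gaussian matrices with $\log n\ll m\ll n$, we have determined the least residual attainable with each magnitude profile. For the $\ell_p/\ell_2$ model, this gives the exact null space ratio and the sharp threshold of exact and stable recovery for each signal. The results confirm the advantage over $\ell_1$ observed by Yu and Huang. For the worst signals on a given support, however, the advantage comes from the numerator, and the denominator reduces it.

These statements concern global minimizers and are asymptotic. They do not show that ADMM, or any other efficient algorithm, reaches the thresholds. The threshold for recovery on all supports lies between $2/\sigma_p$ and $2^{2+a}/\sigma_p$, and its exact value remains open.
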